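# LIMITS OF CROSS-CUMULANT BLIND SOURCE EXTRACTION IN GAUSSIAN NOISE OF UNKNOWN COVARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how fast the bias caused by Gaussian noise can be removed when one of $N$ sources is extracted from a real, square, prewhitened mixture. The noise has unknown covariance and relative power at most $\delta$. We consider all adaptive algorithms that form $E$ outputs per iteration and learn from exact fourth order cross-cumulants between the observations and their outputs. As long as $nE+2\le (N/5)^{1/3}$, the worst-case bias after $n$ iterations is at least $c\delta N^{-3}(c\delta/\sqrt E)^{3n(1+O((nE)^3/N))}$. In this range, arbitrarily weak noise therefore replaces the cubic convergence of FastICA by convergence that is at best linear. The exponent 3 is optimal: for $\delta\le1/20$ and kurtoses bounded away from zero and infinity, we give an algorithm with $E=1$ that gains a factor $(4\delta)^3$ per iteration after a polylogarithmic start-up. The range is optimal up to a constant: $\lceil(6N)^{1/3}\rceil$ random outputs almost surely determine all the mixing directions exactly.

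## 1. INTRODUCTION

Blind Source Extraction (BSE) seeks a few of the independent sources of a linear mixture without paying for the separation of all of them. In the absence of noise, the kurtosis FastICA algorithm [1] does this with one output and converges cubically. Cruces, Cichocki and Castedo [2] extended it to groups of $E$ outputs. They asked for two further properties in Gaussian noise: unbiased estimates of the mixing columns, and minimum interference plus noise at the outputs.

Kurtosis-type extractors are known to approximate the Wiener filter, with a bias that has been analyzed in [3, 4]. The bias can be removed by replacing the covariance with a full $N\times N$ cumulant matrix [5, 6], after which the PEGI algorithm [7] again converges cubically. These works concern particular algorithms. We know of no earlier bound on what an arbitrary algorithm can achieve with few outputs.

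The closest general lower bounds count the matrix-vector products needed for eigenvectors [8] and linear systems [9, 10]. In particular, [10] obtains a $\log(1/\epsilon)$ dependence on the accuracy. They do not settle our problem, since a mixing column is itself a single matrix-vector product. For tensor contractions, [11] gives a lower bound for the power iteration on overcomplete models.

In this paper we bound the bias of every algorithm based on cross-cumulants of bounded order between the observations and few outputs. We also give two constructions which show that, at fourth order, neither the exponent nor the order of the range of the bound can be improved. The lower bound uses the Gaussian conditioning method, as in [9, 11]. Its new ingredient is a proof that no low degree polynomial in the gains of adaptively chosen outputs can isolate one source too accurately.

We work with the prewhitened model

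$$z=Vs+g,\qquad \mathbb E[zz^T]=I_N. \tag{1}$$

The $N\ge2$ sources are real and independent, with zero mean and unit variance. The matrix $V=[v_1,\dots,v_N]$ is square, and $g$ is a centered Gaussian vector independent of $s$, with covariance $I-VV^T$. For $0<\delta<1$, the mixture has *noise level* $\delta$ if

$$(1-\delta)I\preceq VV^T\preceq I. \tag{2}$$

Thus noise supplies at most a fraction $\delta$ of the power of any output.

A filter $u$ gives the output $y=u^Tz$, whose vector of source gains is $p=V^Tu$. The Wiener filter of source $i$ is $v_i$, so estimating a column and minimizing interference plus noise are the same task. We define

$$\operatorname{bias}(\hat v)=\min_i\sin\angle(\hat v,v_i),\qquad \operatorname{crosstalk}(u)=\min_i\frac{\|p-p_ie_i\|}{|p_i|}.$$

All statistics are exact, so these are errors that remain with an infinite data record.

Every invertible $V$ with $VV^T\prec I$ also arises from white sensor noise: take the whitening matrix $W=(I-VV^T)^{1/2}$ and the mixing matrix $W^{-1}V$. The spatially uncorrelated noise of [2] is therefore no easier for an algorithm that sees only $z$ and accepts any whitening matrix. Methods that exploit a known noise structure in sensor coordinates are outside our scope.

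We write $\circ$ for entrywise products and powers, $\|\cdot\|$ for the Euclidean or spectral norm, and $(\cdot)^+$ for the pseudo-inverse. The diagonal matrix of source cumulants of order $l$ is $K_l$, and $K=K_4=\operatorname{diag}(\kappa_j)$. Positive constants $c,C$ depend only on the cumulant order and may change from line to line. A subscript marks any further dependence.

Section 2 defines the class of algorithms. Section 3 proves the lower bounds, and Section 4 gives the matching constructions. Section 5 concludes.

## 2. CROSS-CUMULANT ALGORITHMS AND THEIR BIAS

For outputs $y_a=u_a^Tz$ with gains $p_a=V^Tu_a$, we have $Cum(z,y_a)=u_a$ and

$$Cum(z,y_{a_1},\dots,y_{a_l})=VK_{l+1}(p_{a_1}\circ\cdots\circ p_{a_l}),\qquad l\ge2. \tag{3}$$

The recursion of [2] updates an $N\times E$ estimate by

$$\hat V\leftarrow\hat V+\mu\,(C^{1,3}_{z,y}S_y-\hat V),\qquad y=\hat V^+z. \tag{4}$$

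Here $\mu>0$, the columns of $C^{1,3}_{z,y}$ are $Cum(z,y_a,y_a,y_a)$, and $S_y$ holds the signs of the output kurtoses. The unbiasedness theorem of [2] concerns $E=N$. It does not extend to smaller groups.

**Lemma 1** *Let $V=[V_L|V_R]$, where $V_L$ has $E<N$ columns, and let all $\kappa_j\neq0$. If $V_L$, with its columns rescaled by nonzero factors, is a fixed point of (4), then $V_L^TV_R=0$.*

*Proof:* With $G=\hat V^+V$, the fixed point equation reads $K(G^{\circ3})^TS_y=V^{-1}\hat V$. The right side has rank $E$, so $S_y$ is invertible. Its last $N-E$ rows vanish, so $\hat V^+V_R=0$. This is equivalent to the claim. □

The stability proof in [2] uses this orthogonality, which noise generally destroys. To see how much a redesign could achieve, we allow any update rule, unlimited memory and all mixed cumulants of the outputs.

**Definition 1** *An $(n,E,d)$-algorithm runs for $n$ iterations. In each it chooses $E$ filters. It may then read any vectors (3) with $l\le d$ formed from its present and past outputs. It finally returns a nonzero vector. Its choices are arbitrary measurable functions of a random seed and of what it has read.*

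Recursion (4), with any such step-size rule, is an $(n,E,3)$-algorithm. The class also gives access to $\mathbb E[z\,\phi(y_1,y_2,\dots)]$ for every polynomial $\phi$ of degree at most $d$. The full cumulant matrix of [7], in contrast, uses all $N$ coordinates of $z$ as outputs.

## 3. LOWER BOUNDS

**Theorem 1** *Let $d\ge3$ and $0<\delta<1$. Let the sources share any law with finite moments of order $d+1$, which may be known to the algorithm. Suppose that*

$$\theta:=\frac{4d+3}{N}\binom{nE+d}{d}\le\frac12.$$

*For every $(n,E,d)$-algorithm there is a mixture of noise level $\delta$ on which, with probability at least $1-2Ne^{-N/4}$,*

$$\operatorname{bias}(\hat v)\ \ge\ \frac{c\,\delta}{N^{d}}\left(\frac{c\,\delta}{\sqrt E}\right)^{dn/(1-\theta)}. \tag{5}$$

For $d=3$ we have $\theta\le 5(nE+2)^3/(2N)$, so the hypothesis holds when $nE+2\le(N/5)^{1/3}$. Note that the leading exponent in (5) counts iterations rather than outputs. The proof occupies the next three subsections.

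### 3.1. A Random Mixing System

Let $\Xi$ be an $N\times N$ matrix of independent standard Gaussians, and put

$$\beta=\delta/12,\qquad V=(1-3\beta)I+\beta\,\Xi/\sqrt N.$$

The event $\Omega=\{\|\Xi\|\le3\sqrt N\}$ has probability at least $1-e^{-N/2}$ [12]. On $\Omega$, the singular values of $V$ lie in $[1-\delta/2,1]$, so (2) holds. Outside $\Omega$ we still answer the algorithm by formula (3), extending its rules arbitrarily if necessary. We fix its seed.

We give the algorithm extra information through a *disclosure process*. Iteration $k$ has two parts, and every choice depends only on earlier disclosures.

1. An $N\times E$ matrix $Q_k$ is chosen, with orthonormal columns orthogonal to those of $Q_1,\dots,Q_{k-1}$. The matrix $X_k=\sqrt N\,V^TQ_k$ is disclosed.
2. Finitely many vectors $w$ are chosen in succession, and each $Vw$ is disclosed.

This simulates the algorithm. Indeed, choose $Q_k$ so that all filters used so far lie in the range of $[Q_1,\dots,Q_k]$. Their gains are then known, so each vector (3) is $Vw$ for a known $w$.

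Let $\mathcal F_k$ be the information after iteration $k$, and let $\mathcal S_k$ be the span of the vectors $w$ used so far, with $\mathcal S_0=\{0\}$. Let $\Pi_k$ and $\Theta_k$ be the orthogonal projectors onto $\mathcal S_k$ and onto the range of $[Q_1,\dots,Q_k]$.

Each disclosure is a linear measurement of $\Xi$ determined by the past. By induction, conditioning fixes the measured component of $\Xi$ and leaves a standard Gaussian on its orthogonal complement. Thus, given $\mathcal F_k$,

$$\Xi\ \overset{\rm law}{=}\ \mathbb E[\Xi\mid\mathcal F_k]+(I-\Theta_k)\,\Xi'\,(I-\Pi_k), \tag{6}$$

where $\Xi'$ is an independent copy of $\Xi$. In particular, given $\mathcal F_{k-1}$, the matrix $X_k$ has independent Gaussian columns of covariance $\beta^2(I-\Pi_{k-1})$. Its mean is

$$M_k=\sqrt N(1-3\beta)Q_k+\beta\,\Pi_{k-1}\Xi^TQ_k.$$

Let $x_{kj},m_{kj}\in\mathbb R^E$ be the $j$th rows of $X_k,M_k$. Put $x_j=(x_{1j},\dots,x_{nj})\in\mathbb R^{nE}$. On $\Omega$ we have $\|M_k\|\le\sqrt N$ and $\|v_j\|\le1$, whence

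$$\sum_j\|m_{kj}\|^2\le NE,\qquad \|x_j\|^2\le N. \tag{7}$$

### 3.2. Polynomials Cannot Isolate a Source

We use two published inequalities.

* **Carbery and Wright [13, Theorem 8].** If $h\ne0$ is a polynomial of degree at most $l$ and $\xi$ is a standard Gaussian vector, then $\Pr\{|h(\xi)|\le t\,\mathbb E|h(\xi)|\}\le C\,l\,t^{1/l}$ for $t>0$, with $C$ absolute.
* **Chen, Dafnis and Paouris [14, Theorem 1(i)].** If $(\xi_j)$ are jointly Gaussian vectors whose joint covariance is at most twice its block diagonal, then $\mathbb E\prod_j\phi_j(\xi_j)\le\prod_j(\mathbb E\,\phi_j(\xi_j)^2)^{1/2}$ for measurable $\phi_j\ge0$.

For a polynomial map $F$ into a Euclidean space, put $\|F\|_*^2=\mathbb E\|F(\xi)\|^2$, with $\xi$ standard Gaussian.

**Lemma 2** *Let $F\ne0$ be a polynomial map on $\mathbb R^q$ of degree at most $d$. For all $x,m\in\mathbb R^q$ and $0<b\le1$,*

$$\|F(x)\|\le C(1+q+\|x\|^2)^{d/2}\|F\|_*, \tag{8}$$

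$$\mathbb E\max\left\{1,\frac{\|F\|_*}{\|F(m+b\xi)\|}\right\}^{1/(2d)}\le C\left(\frac{\sqrt q+\|m\|}{b}\right)^{1/2}. \tag{9}$$

*Proof:* The orthonormal Hermite polynomials with $|a|\le d$ satisfy $h_a(x)^2\le C\prod_i(1+x_i^2)^{a_i}$. Their squares therefore sum to at most $C(1+q+\|x\|^2)^d$. Expanding $F$ in this basis and using Cauchy–Schwarz gives (8).

Put $\Phi(\xi)=F(m+b\xi)$ and $\lambda=(\sqrt q+\|m\|)/b\ge1$. Apply (8) to $\Phi$ at $(\xi-m)/b$, square and average. This gives $\|F\|_*\le C\lambda^d\|\Phi\|_*$. The Carbery–Wright inequality for $\|\Phi\|^2$ gives

$$\Pr\{(\|\Phi\|_*/\|\Phi(\xi)\|)^{1/(2d)}\ge t\}\le Ct^{-2}.$$

Integrating this tail proves (9). □

A direct small-ball estimate for an iteration like FastICA would face polynomials of degree $3^n$. The next lemma avoids this growth by exposing one iteration at a time and following all the sources at once.

**Lemma 3** *Let $d\ge1$ and $D\ge\binom{nE+d}{d}$. Suppose that $\dim\mathcal S_n\le D$ always, and that $\theta=(4d+3)D/N\le1/2$. On $\Omega$, outside an event of probability at most $e^{-N}$, every polynomial $f$ of degree at most $d$ on $\mathbb R^{nE}$ and every index $i$ satisfy*

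$$\max_{j\ne i}|f(x_j)|\ge\varepsilon\,|f(x_i)|,\qquad \varepsilon=\frac{c}{N^d}\left(\frac{c\,\delta}{\sqrt E}\right)^{dn/(1-\theta)}\le1. \tag{10}$$

*Proof:* We first discard the sources whose next gains are nearly determined. Let

$$J_k=\{j:\|\Pi_{k-1}e_j\|^2\le1/2\}.$$

The set $J_k$ is $\mathcal F_{k-1}$-measurable and decreases with $k$. Since $\operatorname{tr}\Pi_{k-1}\le D$, we have $|J_k|\ge N-2D$.

Given $\mathcal F_{k-1}$, each $x_{kj}$ with $j\in J_k$ has mean $m_{kj}$ and covariance $b_{kj}^2I_E$, where $\beta^2/2\le b_{kj}^2\le\beta^2$. Their joint covariance is at most $\beta^2I$, hence at most twice its block diagonal.

Fix a nonrandom $f$ with $\|f\|_*=1$, and define

$$L_{kj}=\|f(x_{1j},\dots,x_{kj},\,\cdot\,)\|_*.$$

The norm is taken in the variables not yet substituted. Thus $L_{0j}=1$ and $L_{nj}=|f(x_j)|$. Put

$$R_{kj}=\begin{cases}\max\{1,L_{k-1,j}/L_{kj}\},&j\in J_k,\\ 1,&j\notin J_k.\end{cases}$$

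Given $\mathcal F_{k-1}$, the map $F(x)=f(x_{1j},\dots,x_{k-1,j},x,\,\cdot\,)$ is a fixed polynomial map of degree at most $d$. Its values lie in the Euclidean space of polynomials in the remaining variables. It satisfies $\|F\|_*=L_{k-1,j}$ and $\|F(x_{kj})\|=L_{kj}$. By induction, these numbers are almost surely positive for $j\in J_k$.

Let $\alpha=1/(4d)$. The inequality of [14], followed by (9), gives

$$\mathbb E\Big[\prod_jR_{kj}^{\alpha}\,\Big|\,\mathcal F_{k-1}\Big]\le\prod_{j=1}^N\left(\frac{C(\sqrt E+\|m_{kj}\|)}{\delta}\right)^{1/4}.$$

We have inserted factors larger than one for $j\notin J_k$. Consider the $\mathcal F_{k-1}$-measurable event $\Omega_k=\{\sum_j\|m_{kj}\|^2\le NE\}$. On it, the arithmetic-geometric mean inequality bounds the right side by $(C_1\sqrt E/\delta)^{N/4}$, for some $C_1\ge1$. By (7), $\Omega\subseteq\bigcap_k\Omega_k$. Successive conditioning therefore yields

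$$\mathbb E\Big[1_\Omega\prod_{k,j}R_{kj}^\alpha\Big]\le\rho^{-\alpha N},\qquad \rho=\left(\frac{\delta}{C_1\sqrt E}\right)^{dn}. \tag{11}$$

For $j\in J_n$ the ratios telescope, so $\prod_kR_{kj}\ge1/|f(x_j)|$. Also, every $R_{kj}\ge1$ and $|J_n|-1\ge N-3D$. For $0<\eta\le1$, Markov's inequality now gives

$$\Pr\big(\Omega\cap\{|f(x_j)|\le\eta\text{ for all but at most one }j\}\big)\le\eta^{\alpha(N-3D)}\rho^{-\alpha N}. \tag{12}$$

It remains to make this uniform in $f$. By (7), (8) and $nE\le N$, on $\Omega$ we have $|f(x_j)|\le A\|f\|_*$ for all $f$ and $j$, where $A=CN^{d/2}\ge1$. The unit sphere of polynomials has an $\eta/(2A)$-net with at most $(6A/\eta)^D$ elements. Summing (12) over this net gives at most

$$\left(\frac{6A}{\eta}\right)^D\eta^{\alpha(N-3D)}\rho^{-\alpha N}\le\left[\frac{(6A)^\theta\,\eta^{1-\theta}}{\rho}\right]^{\alpha N}.$$

Choose $\eta=e^{-8d}\rho^{1/(1-\theta)}/(6A)$. Since $\theta\le1/2$, the bracket is at most $e^{-4d}$, and the probability is at most $e^{-N}$.

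Outside this event, approximation by the net shows that every unit $f$ and every $i$ satisfy

$$\max_{j\ne i}|f(x_j)|>\frac\eta2\ge\frac{\eta}{2A}|f(x_i)|.$$

This proves (10) by homogeneity. □

### 3.3. The Residual Bias

*Proof of Theorem 1:* In iteration $k$, disclose $V$ on the whole space

$$\mathcal S_k=\{(f(x_{1j},\dots,x_{kj}))_{j=1}^N:\deg f\le d\}.$$

Each $K_l$ is a multiple of the identity, so this determines all the vectors (3) available to the algorithm. Apply Lemma 3 with $D=\binom{nE+d}{d}$. If (10) holds and $w\in\mathcal S_n$, then either $|w_i|\le1/2$, or some other entry has modulus at least $\varepsilon/2$. Hence

$$\Delta_i:=\|(I-\Pi_n)e_i\|\ge\varepsilon/2\quad\text{for every }i. \tag{13}$$

Given $\mathcal F_n$, the estimate $\hat v$ and the numbers $\Delta_i$ are fixed. By (6), $v_i$ is Gaussian with covariance $(\beta^2\Delta_i^2/N)(I-\Theta_n)$.

Let $P$ project onto the orthogonal complement of $\hat v$ and the range of $\Theta_n$. Its rank $q$ is at least $N-nE-1\ge N/2$. When (13) holds, $Pv_i$ has the law of $\beta\Delta_i(m+\xi)/\sqrt N$, with $m$ fixed and $\xi$ standard Gaussian in dimension $q$. Since $\mathbb E\,e^{-7\|m+\xi\|^2/2}\le8^{-q/2}$,

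$$\Pr\{\|m+\xi\|^2\le q/8\}\le(e^{7/8}/8)^{q/2}\le e^{-N/4}.$$

On $\Omega$ we have $\|v_i\|\le1$. Thus on $\Omega$, outside an event of probability at most $e^{-N}+Ne^{-N/4}$, all $i$ satisfy

$$\sin\angle(\hat v,v_i)\ge\|Pv_i\|\ge\beta\Delta_i/4\ge\delta\varepsilon/96.$$

Conditionally on $\Omega$, the exceptional probability is at most $2Ne^{-N/4}$. This holds for every seed. By Fubini's theorem, some fixed $V$ satisfying (2) has the same bound over the random seed. □

### 3.4. The Residual Crosstalk

Cancelling the other sources amounts to solving $V^Tu=e_i$, so the following by-product is closer to [9, 10]. It holds for cumulants of any order, and over a longer range.

**Theorem 2** *Let an $(n,E,d)$-algorithm read at most $L$ vectors (3) and return a filter $u$ in the span of those it has used. Suppose $\theta'=7\max\{L,nE+1\}/N\le1/2$. For sources and $\delta$ as in Theorem 1, there is a mixture of noise level $\delta$ on which, with probability at least $1-2e^{-N}$,*

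$$\operatorname{crosstalk}(u)\ge\frac cN\left(\frac{c\,\delta}{\sqrt E}\right)^{n/(1-\theta')},$$

*where $c$ is absolute.*

*Proof:* Disclose only the products $Vw$ that the algorithm reads, so that $\dim\mathcal S_n\le L$. The gains of $u$ are $p_j=f(x_j)$ for a linear $f$. Apply Lemma 3 with degree one and $D=\max\{L,nE+1\}$. Then condition on $\Omega$ and average as before. □

Any returned filter can be brought into the span by one extra iteration.

## 4. ATTAINING THE BOUNDS

### 4.1. Extraction with One Output per Iteration

Write $T(a,b,u)=Cum(z,a^Tz,b^Tz,u^Tz)$ and $T(u)=T(u,u,u)$. The algorithm of Table 1 takes from [7] the use of a cumulant matrix in place of the covariance. It accesses that matrix through random probes, as in trace estimation [15]. A calibration step brings the matrix within $O(\delta)$ of the identity. This allows its inversion and the extraction to share a single loop.

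**Table 1: Extraction with one new output per iteration.** The counts $q,\ell,k_0$ are fixed in the proof of Theorem 3.

1. *Probing.* Draw independent standard Gaussian filters $a_1,\dots,a_q$. Define $H_0u=\frac1q\sum_lT(a_l,a_l,u)$.
2. *Calibration.* Compute filters $b_l$ with $\|b_l-H_0^{-1}a_l\|\le\delta\|a_l\|/(10BN)$. Define $Hu=\frac1q\sum_lT(a_l,b_l,u)$.
3. *Acquisition.* From a fresh standard Gaussian $u$, repeat $k_0$ times
$$u\leftarrow\sum_{k=0}^{\ell-1}(I-H)^k\,T(u).$$
4. *Refinement.* Repeat
$$u\leftarrow u-Hu+\frac{u^THu}{u^TT(u)}\,T(u).$$
5. *Estimation.* With $y=u^Tz$, return $\hat v=Cum(z,y,\dots,y)$, where $y$ appears $d$ times.

Once the outputs of the $a_l$ and $b_l$ have been formed, the single new output $u^Tz$ supplies $H_0u$, $Hu$ and $T(u)$.

**Theorem 3** *Let $0<\delta\le1/20$, $B\ge1$ and $d\ge3$ be given. There is $n_0\le C_B\log N\log(N/\delta)$ such that, for every $n\ge n_0$, Table 1 defines an $(n,1,d)$-algorithm with the following property. On every mixture of noise level $\delta$ whose source cumulants of orders $4$ and $d+1$ have moduli in $[1/B,B]$, with probability at least $1-2/N$,*

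$$\operatorname{bias}(\hat v)\le(4\delta)^{d(n-n_0)},\qquad\operatorname{crosstalk}(u)\le(4\delta)^{n-n_0}.$$

*Proof:* We treat calibration first, then refinement, and finally the acquisition of a starting point.

*Calibration.* Put $\Gamma=V^TV$ and $\tilde v_j=V^{-T}e_j$. By (2),

$$\|v_j\|\ge\sqrt{1-\delta},\qquad\|\tilde v_j-v_j\|=\|V^{-T}(I-\Gamma)e_j\|\le\delta/\sqrt{1-\delta}.$$

Take $q=\lceil C\log N\rceil$. By the chi-square tail bound, with probability at least $1-1/N$,

$$\tfrac12\|w\|^2\le\tfrac1q\sum_l(w^Ta_l)^2\le\tfrac32\|w\|^2 \tag{14}$$

for all $3N$ vectors $w=v_j,\ \tilde v_j-v_j,\ e_j$. Assume this event.

By (3), $H_0=V\Lambda_0V^T$, where $\Lambda_0$ is diagonal with entries $\kappa_j\frac1q\sum_l(v_j^Ta_l)^2$. The eigenvalues of $H_0$ thus have moduli in $[1/(3B),2B]$. Truncating the series

$$H_0^{-1}=\frac{H_0}{4B^2}\sum_{k\ge0}\Big(I-\frac{H_0^2}{4B^2}\Big)^k$$

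gives each $b_l$ in $O_B(\log(N/\delta))$ iterations.

Similarly, $H=V\Lambda V^T$ with $\Lambda_j=\kappa_j\frac1q\sum_l(v_j^Ta_l)(v_j^Tb_l)$. Since $V^TH_0^{-1}=\Lambda_0^{-1}V^{-1}$, the exact choice $b_l=H_0^{-1}a_l$ would give

$$\Lambda_j=\frac{\sum_l(v_j^Ta_l)(\tilde v_j^Ta_l)}{\sum_l(v_j^Ta_l)^2}.$$

The unknown kurtosis has cancelled. By Cauchy–Schwarz and (14), this ratio is within $\sqrt3\,\delta/(1-\delta)\le1.83\,\delta$ of one. The errors in the $b_l$ add at most $0.15\,\delta$, because $\frac1q\sum_l\|a_l\|^2\le3N/2$. Therefore

$$\|I-\Lambda\|\le2\delta,\qquad\|I-\Gamma\Lambda\|\le3\delta. \tag{15}$$

*Refinement.* Step 4 is homogeneous in $u$. We may thus suppose that $p=e_i+r$, with $r_i=0$ and $\|r\|\le r_*:=c_B\delta$. Then

$$\frac{u^THu}{u^TT(u)}\,T(u)=\frac{\Lambda_i+r^T\Lambda r}{\kappa_i+\sum_j\kappa_jr_j^4}\,V(\kappa_ie_i+Kr^{\circ3})=V(\Lambda_ie_i+w),$$

where $\|w\|\le C_B\|r\|^2$. The new gain vector is $e_i+\zeta$, with

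$$\zeta=(I-\Gamma\Lambda)r+\Gamma w.$$

If $c_B$ is small enough, (15) gives $\|\zeta\|\le3.5\,\delta\|r\|\le1/8$. After the $i$th gain is rescaled to one, the new residual satisfies

$$\|r'\|\le\frac{\|\zeta\|}{1-\|\zeta\|}\le4\delta\|r\|. \tag{16}$$

Step 5 returns a multiple of $VK_{d+1}(e_i+r^{\circ d})$, whose bias is at most $2B^2\|r\|^d$. Choose $c_B$ so that also $2B^2r_*\le1$. After $k$ refinements, the crosstalk is then at most $(4\delta)^k$ and the bias at most $(4\delta)^{dk}$.

*Acquisition.* It remains to reach $\|r\|\le r_*$. Put $\omega_j=|\kappa_j/\Lambda_j|^{1/2}$ and $t_j=\omega_j|p_j|$. Note that $\max_j\omega_j\le2B\min_j\omega_j$.

Initially, the density of any pair $(p_j,p_l)$ is at most $1/(1-\delta)$ times the standard Gaussian density. For a standard pair, $\log|p_j/p_l|$ has density at most $1/\pi$. With $\gamma=N^{-3}$, it follows that $t_j/t_l\in[1-\gamma,(1-\gamma)^{-1}]$ with probability at most $\gamma$. So, with probability at least $1-1/N$, some index $i$ has

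$$\tau:=\max_{j\ne i}t_j/t_i\le1-\gamma.$$

Since $V^T(I-H)=(I-\Gamma\Lambda)V^T$, step 3 acts on the gains by

$$p'=\big(I-(I-\Gamma\Lambda)^\ell\big)\Lambda^{-1}Kp^{\circ3}.$$

While $\tau\le1$, this gives $|t_j'-t_j^3|\le\chi\,t_i^3$ for all $j$, where $\chi=2B\sqrt N(3\delta)^\ell$.

Set $\tau_*=r_*/(2B\sqrt N)$. As $(3\delta)^\ell\le9\delta^2(0.15)^{\ell-2}$, some $\ell=O_B(\log N)$ gives $4\chi\le\gamma\tau_*^2$. With $\bar\tau=\max\{\tau,\tau_*\}\le1-\gamma$, we obtain

$$\tau'\le\frac{\tau^3+\chi}{1-\chi}\le\tau^3+4\chi\le\bar\tau^2(\bar\tau+\gamma)\le\bar\tau^2.$$

Hence $\tau\le\tau_*$ after $k_0$ repetitions if $2^{k_0}\gamma\ge\log(1/\tau_*)$. This holds for some $k_0=O_B(\log(N/\delta))$, and it implies $\|r\|\le r_*$.

Let $n_0$ count the iterations outside step 4. It is $O_B(q\log(N/\delta)+k_0\ell)$, as required. □

Theorems 1 and 3 identify the optimal exponent. Fix $d$, $E$ and $B$, and let $\delta\to0$ and $N\to\infty$ with $\log N\log(N/\delta)\ll n\ll N^{1/d}$. The smallest bias that can be guaranteed with probability $1/2$ on the mixtures of Theorem 3 is then $\delta^{(d+o(1))n}$.

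### 4.2. Exact Extraction with One Large Group

The restriction $nE=O(N^{1/3})$ at fourth order cannot be dropped. The proof uses the classical device of searching for rank-one elements in a cumulant subspace, as in [16].

**Theorem 4** *Let $V$ be invertible, let all $\kappa_j\ne0$, and put $E=\lceil(6N)^{1/3}\rceil$. The fourth order vectors (3) of $E$ independent standard Gaussian filters almost surely determine all columns of $V$, up to order and scale.*

*Proof:* Let $\pi_j\in\mathbb R^E$ hold the gains of source $j$. The tuple $(\pi_1,\dots,\pi_N)$ has a density. Let $\nu(\pi)$ be the row of the $D=\binom{E+2}{3}$ cubic monomials of $\pi$, and let $\Psi$ have rows $\nu(\pi_j)$. By (3), the algorithm reads $Y=VK\Psi$, which has the same row space as $\Psi$.

We use the generalized trisecant lemma [17, Proposition 2.6]. For an irreducible nondegenerate complex projective variety of codimension at least $N$, it states that the span of $N$ general points meets the variety only in those points. The Veronese variety parametrized by $\nu$ has codimension

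$$D-E=(E^3+3E^2-4E)/6\ge E^3/6\ge N.$$

A real tuple with a density almost surely avoids any proper algebraic subset. Thus the rows of $\Psi$ are independent and, up to scale, are the only nonzero vectors $\nu(\pi)$ in the row space of $Y$.

Consequently $Y$ determines a matrix $\hat\Psi$ equal to $\Psi$ up to the order and scale of its rows. Then $Y\hat\Psi^+$ equals $V$ up to the order and scale of its columns. □

We make no claim about the arithmetic cost of this decoding. It reads $N+O(N^{2/3})$ cumulant vectors and yields crosstalk-free filters for all the sources. By Theorem 2, one exactly crosstalk-free filter already requires $\Omega(N)$ cumulant vectors or outputs.

### 4.3. The Number of Iterations

Let $n_*(\epsilon)$ be the least $n$ for which some $(n,1,3)$-algorithm attains bias at most $\epsilon$, with probability at least $1/2$, on every mixture of noise level $\delta$ with $1/B\le|\kappa_j|\le B$.

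**Corollary 1** *Let $0<\delta\le1/20$, let $N$ exceed an absolute constant, and suppose that $\lambda:=\log(1/\epsilon)/\log(1/\delta)\ge\log N\log(N/\delta)$. Then*

$$c\,\min\{\lambda,N^{1/3}\}\le n_*(\epsilon)\le C_B\min\{\lambda,N^{1/3}\}.$$

*Proof:* Theorem 3 gives $n_*\le C_B\lambda$. Forming the outputs of Theorem 4 one at a time gives $n_*\le\lceil(6N)^{1/3}\rceil$.

For the lower bound, we may assume $n_*+2\le(N/5)^{1/3}$. Theorem 1 then gives $\epsilon\ge c\delta N^{-3}(c\delta)^{6n_*}$, so $\lambda\le C(n_*+\log N)$. Since $\lambda\ge\log^2N$, this implies $n_*\ge c\lambda$ for large $N$. □

Without noise, cubic convergence makes the dependence on the accuracy only $\log\log(1/\epsilon)$ [1].

## 5. CONCLUSIONS

Higher order cumulants do not see Gaussian noise, but an unknown noise covariance still limits how fast they can locate a source. For fourth order cross-cumulant algorithms with a fixed group size, the best worst-case gain is $\delta^{3+o(1)}$ per iteration, in the weak noise regime of Section 4.1. Convergence remains at best linear until the number of outputs reaches the order $N^{1/3}$. At that order, the same statistics determine every source direction.

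The bounds count iterations and outputs, not arithmetic operations or samples. They do not cover non-polynomial statistics, or statistics such as $\mathbb E[\|z\|^2yz]$ that use every coordinate as an output. We have not determined the exact dependence on $E$ in (5). It is also open whether Theorem 1 extends to $nE$ of order $N$ when only the unmixed cumulants $C^{1,3}_{z,y}$ may be read.
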